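# How Tree-like Can a Probabilistic Counterexample Be? A Logarithmic Threshold for Weak Safety

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadha and Viswanathan define a counterexample for a Markov decision process (MDP) as an MDP that is simulated by it and violates the property. For the weak safety fragment of PCTL, a counterexample can always be taken to be a tree, but the tree may be doubly exponentially large. We ask how far from a tree a counterexample must be allowed to go in order to avoid this cost. For $n$-state MDPs with probabilities written in binary, the answer is treewidth $\Theta(\log n)$. Every violation of a weak safety formula has a counterexample of treewidth at most $1+\log_{4/3}n$ and singly exponential size. On the other hand, there are Markov chains over two propositions for which every counterexample to $\mathcal P_{\le 1/2}(\Diamond P)$ of treewidth at most $(\log_2 n)/150$ is doubly exponentially large. For formulas with strict probability bounds, treewidth $n-2$ may be needed regardless of size.

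## 1. Introduction

A counterexample is useful when it is easier to understand than the system it comes from. It can be easier because it is smaller, or because its graph has a simpler shape. For non-probabilistic systems, a simple shape is always available: every violation of an ACTL\* formula is witnessed by cycles arranged in a tree [Clarke et al. 2002].

Chadha and Viswanathan [2008] examined this issue for MDPs while developing counterexample guided abstraction-refinement. They exhibit a Markov chain and a safe PCTL formula with no tree-like counterexample, and so admit arbitrary MDPs as counterexamples. They also prove that trees do suffice for *weak safety* formulas, in which all probability bounds are non-strict, and warn that these trees can be very large. A weak safety violation thus has two extreme explanations. One is the system itself, which is small but has no particular shape. The other is a tree, which can be doubly exponential.

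What lies between these extremes? Their definition is well suited to this question, because a counterexample may hold many copies of one state, and copying can untangle a graph. We measure distance from a tree by treewidth, and ask how the size of the smallest counterexample depends on the treewidth that is allowed.

One might expect a few back edges to remove the second exponential. They do so for a random walk on a complete graph, where it is enough to return to the root whenever the walk revisits its initial state. One might also expect that a chain with many time scales needs back edges to almost all of its states. We show that the worst case is neither of these, and that the second exponential disappears at logarithmic treewidth.

### 1.1 Our Contributions

Let $n$ be the number of states of the MDP, and let $N$ be the combined size of the MDP and the formula, with numbers written in binary.

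1. Every violation of a weak safety formula has a counterexample of treewidth at most $1+\log_{4/3}n$ and size $2^{N^{O(1)}}$ (Theorem 3.6). The construction erases some of the loops of a run as they close. It keeps only $O(\log n)$ return points, yet what remains of an exponentially long run has polynomial length with overwhelming probability.

2. For all large $n$, there is a Markov chain with at most $n$ states, two propositions and size $n^{O(1)}$, for which every counterexample to $\mathcal P_{\le1/2}(\Diamond P)$ of treewidth at most $(\log_2 n)/150$ has $2^{\Omega(2^n)}$ states (Theorem 4.5). The violation is not marginal, since the chain reaches $P$ with probability 1.

3. For a Markov chain with distinctly labeled states, exponential size remains necessary up to treewidth $(n-7)/6$. For the same chain, every counterexample to $\mathcal P_{<1}(\Diamond P)$ has treewidth at least $n-2$ (Proposition 4.1). So the first result does not extend to all of safe PCTL.

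For weak safety, the worst-case size of a smallest counterexample is therefore as follows.

| Treewidth allowed | Worst-case size |
|---|---|
| $1\le k\le(\log_2n)/150$ | $2^{2^{N^{\Theta(1)}}}$ |
| $1+\log_{4/3}n\le k\le (n-7)/6$ | $2^{N^{\Theta(1)}}$ |
| $k\ge n-1$ | $O(N)$ |

### 1.2 Outline of the Paper

Section 2 fixes notation and states the known results that we use. Section 3 constructs counterexamples of logarithmic treewidth, and Section 4 proves the lower bounds. Section 5 discusses related work and the origins of the techniques.

## 2. Preliminaries

### 2.1 MDPs, Simulation and Counterexamples

We follow Chadha and Viswanathan [2008], and cite their results by the numbering of the arXiv version.

**Markov decision processes.** An MDP $\mathcal M=(Q,q_I,\delta,L)$ has a finite set of states $Q$, an initial state $q_I$, and a labeling $L$ of states by sets of propositions. Each $\delta(q)$ is a finite non-empty set of rational sub-probability measures on $Q$. With the missing probability, the run *stops*. A DTMC is an MDP with one measure per state, and we then write $\delta(q,q')$ for its transition probabilities.

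**Simulation.** Let $\mathcal E$ and $\mathcal M$ be MDPs. A relation $\mathcal R\subseteq Q_{\mathcal E}\times Q$ is a *simulation* if, whenever $e\mathrel{\mathcal R}q$, the two states have the same label and each $\mu\in\delta_{\mathcal E}(e)$ is matched by some $\mu'\in\delta(q)$ with
$$\mu(X)\le\mu'(\mathcal R(X))\quad\text{for all }X\subseteq Q_{\mathcal E}.$$
By the max-flow min-cut theorem, this holds exactly when there are weights $\omega\ge0$, supported on $\mathcal R$, with $\sum_{q'}\omega(e',q')=\mu(e')$ and $\sum_{e'}\omega(e',q')\le\mu'(q')$. A *folding* is a function $Q_{\mathcal E}\to Q$ whose graph is a simulation.

For DTMCs, the weights give a *coupled run* from any related pair of states. First draw the next state $q'$ of $\mathcal M$. Then move $\mathcal E$ to $e'$ with probability $\omega(e',q')/\mu'(q')$, and stop $\mathcal E$ with the remaining probability. Each component has its own correct law, and the two stay related for as long as $\mathcal E$ runs. The run of $\mathcal M$ continues after $\mathcal E$ stops.

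**Weak safety.** The *strict liveness* formulas are
$$\varphi::=\mathsf{tt}\mid\mathsf{ff}\mid P\mid\neg P\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\neg\mathcal P_{\le p}(\mathsf X\varphi)\mid\neg\mathcal P_{\le p}(\varphi\,\mathcal U\,\varphi),$$
with $p\in[0,1]$ rational. A state satisfies $\neg\mathcal P_{\le p}(\pi)$ if some scheduler gives $\pi$ probability greater than $p$. *Weak safety* formulas are the negations of strict liveness formulas. Allowing $\mathcal P_{<p}$ as well gives the liveness and safety fragments of PCTL. As usual, $\Diamond P$ stands for $\mathsf{tt}\,\mathcal U\,P$.

We use two known facts. If a state satisfies a liveness formula, so does every state that simulates it [Chadha and Viswanathan 2008, Lemma 2.4]. The maximal probability of an until formula is attained by a deterministic memoryless scheduler [Bianco and de Alfaro 1995].

**Definition:** A *counterexample* for $\mathcal M$ and a safety formula $\psi$ is a pair $(\mathcal E,\mathcal R)$, where $\mathcal E$ is an MDP that violates $\psi$ and $\mathcal R$ is a simulation relating the initial state of $\mathcal E$ to $q_I$.

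### 2.2 Treewidth

A *tree decomposition* of a graph assigns a set of vertices, called a *bag*, to each node of a rooted tree. The two ends of each edge must share a bag, and the nodes whose bags contain a given vertex must form a non-empty connected subtree. The *treewidth* is the least $k$ for which all bags can have size at most $k+1$. The treewidth of an MDP, or of a counterexample, is that of its underlying graph with directions ignored.

**Theorem 2.1** [Bodlaender 1989]. *There is an absolute constant $c_0$ such that every graph with $v$ vertices and treewidth at most $k$ has a tree decomposition with bags of size at most $3k+3$ and at most $c_0\log_2(2v)$ nodes on each root-to-leaf path.*

**Notation:** For a vertex $e$, $\mathrm{top}(e)$ is the node closest to the root whose bag contains $e$, and $\mathrm{bag}(e)$ is the bag at that node.

**Lemma 2.2.** *Let $e_0,\dots,e_t$ be a walk, with $t\ge1$ and $e_1,\dots,e_t\notin\mathrm{bag}(e_0)$. Then $\mathrm{top}(e_t)$ is a proper descendant of $\mathrm{top}(e_0)$.*

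*Proof.* By induction, $e_i$ shares a bag with $e_{i-1}$ at a node in the subtree rooted at $\mathrm{top}(e_0)$. The nodes containing $e_i$ are connected and do not include $\mathrm{top}(e_0)$, so they all lie strictly below it. ∎

## 3. Counterexamples of Logarithmic Treewidth

In Sections 3.1–3.3, $\mathcal C=(Q,q_I,\delta,L)$ is a DTMC with $n$ states, each of which stops with probability at least $\eta>0$. Its runs are almost surely finite. Section 3.4 reduces the general case to this one.

### 3.1 Levels

Suppose that each state has been given a positive integer *level*.

**Definition:** Take two consecutive visits of a run to the set of states of level at least $j$. They form a *$j$-switch* if they are visits to two different states, both of level exactly $j$.

We choose the levels so that switches are scarce. A run may return to one state very many times, but it does not move among the states of one level for long.

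**Lemma 3.1.** *The states can be given levels in $\{1,\dots,\Lambda\}$, with $\Lambda\le1+\log_{4/3}n$, so that the following holds for all $j$ and $s$. From any state, the probability of making at least $s$ $j$-switches before any visit to a level above $j$ is at most $2^{-s}$.*

*Proof.* Let $V_1=Q$, and suppose that $V_j\ne\emptyset$ has been defined. For distinct $v,u\in V_j$, let $a(v,u)$ be the probability that $u$ is the first state of $V_j\setminus\{v\}$ visited by the run from $v$. Then $\sum_u a(v,u)\le1$.

Order $V_j$ arbitrarily. In increasing order, give each $v$ one of two colors, so that at most half of its weight $a(v,\cdot)$ on earlier states goes to states of its own color. In decreasing order, give each $v$ a second color that does the same for later states. The pairs of colors split $V_j$ into at most four classes. Let $F$ be a largest class. Then
$$|F|\ge|V_j|/4\qquad\text{and}\qquad\sum_{u\in F\setminus\{v\}}a(v,u)\le\tfrac12\quad\text{for all }v\in F.$$
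Give the states of $F$ level $j$, and put $V_{j+1}=V_j\setminus F$. Since $|V_j|\le(3/4)^{j-1}n$, the bound on $\Lambda$ follows.

From a state of level $j$, a $j$-switch occurs before any visit to a higher level with probability at most $1/2$. Apply the strong Markov property at the first visit to $V_j$ and at the end of each switch. ∎

### 3.2 Partial Loop Erasure

We summarize a run by a word over $Q$, which we treat as a stack.

**Definition:** A non-empty prefix of a word $\sigma$ is a *return point* of $\sigma$ if its last letter has a strictly higher level than every later letter of $\sigma$. Let $\mathrm{Ret}(\sigma)$ be the set of return points. For $v\in Q$, let $\sigma\circ v$ be the return point ending in $v$ if there is one, and the word $\sigma v$ otherwise. The *stack* of $x_0x_1\cdots x_t$ is $(\cdots(x_0\circ x_1)\cdots)\circ x_t$.

The last letters of the return points have distinct levels. Hence $\sigma\circ v$ is well defined and $|\mathrm{Ret}(\sigma)|\le\Lambda$. Note that $\sigma\in\mathrm{Ret}(\sigma)$, and that $\sigma\circ v$ always ends in $v$.

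**Example 3.2.** Let $a$ and $b$ have level 1, and let $c$ have level 2. Along the run $abacbbac$, the successive stacks are
$$a,\quad ab,\quad aba,\quad abac,\quad abacb,\quad abacb,\quad abacba,\quad abac.$$
The loops $bb$ and $cbbac$ are erased. The loop $aba$ is not, because the first $a$ ceased to be a return point when $b$ was read.

**Definition:** For $D\ge2$, the DTMC $\mathcal C_D$ has as states the words of length less than $D$ that begin with $q_I$. Its initial state is $q_I$, and each word carries the label of its last letter. From a word $\sigma$ ending in $u$, it moves to $\sigma\circ v$ with probability $\delta(u,v)$, provided $|\sigma\circ v|<D$.

**Proposition 3.3.** *The last-letter map folds $\mathcal C_D$ into $\mathcal C$, and $\mathcal C_D$ has treewidth at most $\Lambda$.*

*Proof.* The first assertion is immediate. For the second, arrange the words in their prefix tree. Give the root the bag $\{q_I\}$, and give $\sigma v$ the bag $\mathrm{Ret}(\sigma)\cup\{\sigma v\}$. Since $\mathrm{Ret}(\sigma v)\subseteq\mathrm{Ret}(\sigma)\cup\{\sigma v\}$, the bag at each word contains all of its return points.

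An edge from $\sigma$ to a return point lies in the bag at $\sigma$, and an edge from $\sigma$ to $\sigma v$ lies in the bag at $\sigma v$. Every member of the bag at $\sigma v$, other than $\sigma v$ itself, belongs to the bag at the parent $\sigma$. So the nodes containing a given word are connected. All bags have size at most $\Lambda+1$. ∎

### 3.3 The Stack Stays Short

Lemma 3.1 does not directly bound the stack. The pieces of a run that survive erasure are selected from a very large number of attempts, and so may be atypical. We avoid this bias by counting the occurrences of one state at a time, since the excursions from that state are independent.

**Lemma 3.4.** *For every $w\in Q$ and every integer $y\ge1$, the probability that $w$ occurs at least $8n^5y$ times in the stack of the complete run is at most $2^{1-y}$.*

*Proof.* Call an index $s$ of a word $x_0\cdots x_t$ *covered* if there are $a\le s<b$ such that $x_a=x_b$ and every letter strictly between positions $a$ and $b$ has a lower level than $x_a$. An index that is covered within a factor of a word is covered in the whole word.

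**Claim:** The number of occurrences of $w$ in the stack of a word is at most the number of uncovered occurrences of $w$ in that word.

*Proof of the claim.* Stamp each letter on the stack with the last time at which it was on top. The stamps are distinct, and a letter stamped $s$ equals $x_s$. Let $a<b$ be as above. Reading a letter removes only letters of lower level, so the letter stamped $a$ stays in place until time $b$. All stamps issued strictly between $a$ and $b$ go to letters above it, and these have lower levels. At time $b$ they are removed and its own stamp becomes $b$. So no covered index is a stamp in the final stack. *(End of proof of the claim.)*

By the strong Markov property, we may assume that the run starts in $w$. Let $i$ be the level of $w$. An *excursion* is a run from $w$, up to but excluding the next visit to $w$. It is *final* if it stops without returning. The *height* of a final excursion is $\Lambda+1$. The height of any other excursion is the largest level among its letters after the initial $w$, or 0 if there are none. Generate the run by concatenating independent excursions, up to and including the first final one.

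For $i\le j\le\Lambda+1$, a *$j$-block* is a sequence of excursions up to and including the first one of height at least $j$. That last excursion is its *closer*, and the concatenation of the others is its *body*. An infinite sequence of independent excursions splits into independent, identically distributed $j$-blocks. In each of them, the body is independent of the closer.

For a $j$-block, let $c_j$ be the number of uncovered occurrences of $w$ in the word formed by its body followed by $w$. This word contains all the occurrences of $w$ in the block, and $c_j$ depends only on the body. We have $c_i=1$, because each excursion of height less than $i$, together with the next $w$, covers its own start. By the claim, it remains to bound $c_{\Lambda+1}$.

Let $i\le j\le\Lambda$. A $(j+1)$-block consists of $j$-blocks $\beta_1,\dots,\beta_m$ with closers $\zeta_1,\dots,\zeta_m$. Here $\zeta_1,\dots,\zeta_{m-1}$ have height exactly $j$, and $\zeta_m$ has greater height. Let $S$ be the number of $j$-switches in the body of the $(j+1)$-block. This body is an initial part of a run from $w$ and contains no level above $j$. Hence $\Pr[S\ge s]\le2^{-s}$ by Lemma 3.1. Define $I\subseteq\{1,\dots,m\}$ as follows.

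- If $j=i$, let $I=\{1,\dots,m\}$. Each of $\zeta_1,\dots,\zeta_{m-1}$ contains a $j$-switch from its initial $w$, so $|I|\le S+1$.
- If $j>i$, let $I$ contain $1$, $m$, and each $r$ with $1<r<m$ for which the last level-$j$ letter of $\zeta_{r-1}$ differs from the first level-$j$ letter of $\zeta_r$. Each such $r$ gives its own $j$-switch, so $|I|\le S+2$. For $r\notin I$, the two letters are equal and everything between them has level less than $j$. They therefore cover all occurrences of $w$ in $\beta_r$.

In both cases,
$$c_{j+1}\le\sum_{r\in I}c_j(\beta_r).$$
The set $I$ is determined by the closers, and so is independent of the sequence of bodies.

Put $z=1+4^{-\Lambda}/2$ and $f_j=\mathbb E[z^{c_j}]$. Conditioning on the closers gives, whenever $f_j<2$,
$$f_{j+1}\le\mathbb E\big[f_j^{|I|}\big]\le\mathbb E\big[f_j^{S+2}\big]\le\sum_{s\ge0}2^{-s-1}f_j^{s+2}=\frac{f_j^2}{2-f_j}.$$
For $0\le x\le1/5$ we have $(1+x)^2/(1-x)\le1+4x$. Starting from $f_i=z$, induction yields $f_j-1\le4^{j-i-\Lambda}/2$. The induction may proceed because this bound is at most $1/8$ for $j\le\Lambda$. In particular, $f_{\Lambda+1}\le2$.

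Finally, $4^\Lambda\le4n^{\log_{4/3}4}\le4n^5$, so $z^{8n^5}\ge2$. Markov's inequality applied to $z^{c_{\Lambda+1}}$ completes the proof. ∎

**Theorem 3.5.** *Let $\mathcal C$ be an $n$-state DTMC in which every state stops with probability at least $\eta>0$. Let $0<\varepsilon<1$ and $D=8n^6\lceil\log_2(2n/(\varepsilon\eta))\rceil$. Then $\mathcal C_D$ has treewidth at most $1+\log_{4/3}n$ and at most $(n+1)^D$ states. Its run can be coupled with that of $\mathcal C$ so that, with probability at least $1-\varepsilon$, its last letters spell the entire run of $\mathcal C$.*

*Proof.* Only the last assertion is not yet established. Let $\mathcal C_D$ follow the stack of the run of $\mathcal C$. This fails only if the stack reaches length $D$. Call this event $F$.

At the first time the stack has length $D$, the run stops with probability at least $\eta$. A stack of length $D$ contains some state at least $D/n$ times. By Lemma 3.4,
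$$\eta\Pr[F]\le\Pr[\text{the final stack has length at least }D]\le n\,2^{1-D/(8n^6)}\le\varepsilon\eta.\qquad∎$$

### 3.4 From Markov Chains to Weak Safety

**Theorem 3.6.** *Let $\mathcal M$ be an MDP with $n$ states that violates a weak safety formula $\psi$, and let $N=|\mathcal M|+|\psi|$. There is a counterexample for $\mathcal M$ and $\psi$ of treewidth at most $1+\log_{4/3}n$ and size $2^{N^{O(1)}}$.*

*Proof.* Suppose that $\mathcal E$ and $\mathcal E'$ are disjoint MDPs with foldings into $\mathcal M$, and that a state $e$ of $\mathcal E$ has the same image as the initial state of $\mathcal E'$. To *attach* $\mathcal E'$ at $e$, identify these two states and take the union of their sets of transitions. The result folds into $\mathcal M$, and its treewidth is the larger of the two treewidths. It simulates both parts, so liveness formulas that held in either part continue to hold.

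For each strict liveness formula $\varphi$ and each state $q$ satisfying it, we construct an MDP $\mathcal E(q,\varphi)$ that satisfies $\varphi$, with a folding that maps its initial state to $q$. Taking $q=q_I$ and $\varphi\equiv\neg\psi$ gives the counterexample.

For $\mathsf{tt}$ or a literal, take a single state that stops. For a disjunction, use a disjunct that holds. For a conjunction, attach one of the two MDPs at the initial state of the other.

For $\neg\mathcal P_{\le p}(\mathsf X\varphi_1)$, take a star that copies a witnessing transition of $q$. Attach $\mathcal E(q',\varphi_1)$ at each leaf whose image $q'$ satisfies $\varphi_1$.

For $\neg\mathcal P_{\le p}(\varphi_1\,\mathcal U\,\varphi_2)$, start $\mathcal M$ in $q$ and fix an optimal memoryless scheduler. Remove the transitions out of all states that satisfy $\varphi_2$ or violate $\varphi_1$. The resulting DTMC reaches the *target*, the set of states satisfying $\varphi_2$ in $\mathcal M$, with probability $p+\gamma$ for some $\gamma>0$. This probability solves a non-singular linear system of polynomial size, so $\gamma\ge2^{-N^{O(1)}}$.

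Let $a$ be the least positive transition probability of $\mathcal M$, or 1 if there is none, and put
$$t=n\lceil a^{-n}\ln(4/\gamma)\rceil,\qquad\eta=\frac{\gamma}{4t},\qquad\varepsilon=\frac\gamma4.$$
From any state that can reach the target, the run does so within $n$ steps with probability at least $a^n$. So the runs that first reach it after more than $t$ steps have probability at most $(1-a^n)^{t/n}\le\gamma/4$.

Multiply all transition probabilities by $1-\eta$, and call the result $\mathcal C$. The successful runs of at most $t$ steps lose probability at most $t\eta=\gamma/4$. By Theorem 3.5, $\mathcal C_D$ reaches a copy of a target state with probability at least $p+\gamma/4$, passing only through copies of states that satisfy $\varphi_1$.

At each state of $\mathcal C_D$ with image $q'$, attach $\mathcal E(q',\varphi_2)$ if $q'$ satisfies $\varphi_2$. Otherwise attach $\mathcal E(q',\varphi_1)$ if $q'$ satisfies $\varphi_1$. The scheduler that follows the transitions of $\mathcal C_D$ now witnesses the formula.

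Each piece has treewidth at most $1+\log_{4/3}n$, and hence so does the whole. Since $\log(1/(\varepsilon\eta))=N^{O(1)}$, each piece has at most $K=2^{N^{O(1)}}$ states. By induction, $\mathcal E(q,\varphi)$ has at most $K^{|\varphi|}$ states. Each state has polynomially many outgoing edges, with probabilities of polynomial length. ∎

**Remark:** If $\mathcal C_D$ is replaced by the tree of paths of at most $t$ steps, the same construction gives the tree counterexamples of Chadha and Viswanathan [2008, Theorem 3.4], with size $2^{2^{N^{O(1)}}}$. This is the upper bound in the first row of the table.

## 4. Lower Bounds

In each DTMC $\mathcal M$ of this section, a single state $g$ satisfies $P$. It has no outgoing transitions, and every other state moves to it with probability exactly $1/T$. No other state stops. Thus $\mathcal M$ reaches $g$ almost surely, after $T$ steps on average.

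Given a counterexample to a bound on $\Diamond P$, fix an optimal memoryless scheduler and discard unreachable states. This increases neither the number of states nor the treewidth. So we may assume that the counterexample $\mathcal E$ is a DTMC in which every state is related to some state of $\mathcal M$.

**Notation:** In the coupled run from the initial states, $e_t$ is the state of $\mathcal E$ at time $t$, and $\tau$ is the first time at which $\mathcal E$ has stopped or satisfies $P$. If $\mathcal E$ has treewidth at most $k$, we fix a decomposition as in Theorem 2.1, and write $H$ for the largest number of nodes on a root-to-leaf path.

Summing over the step at which $g$ is entered gives
$$\Pr[\mathcal E\text{ reaches }P]\le\mathbb E[\tau]/T.\tag{1}$$

### 4.1 Exponential Size and Strict Bounds

Let $\mathcal U_n$ consist of $g$ and $n-1$ other states, all distinctly labeled, with $T=2^n$. It starts outside $g$, and whenever it does not move to $g$ it moves to a uniformly random one of the $n-1$ other states.

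**Proposition 4.1.**

1. *Every counterexample for $\mathcal U_n$ and $\mathcal P_{\le1/2}(\Diamond P)$ of treewidth at most $(n-7)/6$ has $2^{\Omega(n)}$ states.*
2. *Every counterexample for $\mathcal U_n$ and $\mathcal P_{<1}(\Diamond P)$ has treewidth at least $n-2$.*

*Proof.* Since the labels are distinct, the simulation is a folding $h$.

(1) Bags have size at most $(n-1)/2$. So at any time $t<\tau$, with probability at least $1/2$, the next state of $\mathcal U_n$ is $g$ or lies outside $h(\mathrm{bag}(e_t))$. In that case either $\tau=t+1$ or, by Lemma 2.2, $\mathrm{top}(e_{t+1})$ is strictly below $\mathrm{top}(e_t)$. There cannot be $H$ descents in a row. Thus, whatever the past, $\tau\le t+H$ with probability at least $2^{-H}$. Together with (1), this gives $2^{n-1}<\mathbb E[\tau]\le H2^H$. Hence $H=\Omega(n)$, and Theorem 2.1 gives the bound.

(2) Now $\mathcal E$ reaches $P$ with probability 1, so no state outside $h^{-1}(g)$ stops with positive probability. Each such state therefore has a successor above every state of $\mathcal U_n$. These states induce a graph of minimum degree at least $n-2$, and the treewidth of a graph is at least its minimum degree. ∎

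### 4.2 A Chain with Many Time Scales

Let $B=2^{24}$ and $d\ge1$. A *position* is a vector $x\in\{0,\dots,B-1\}^d$. Two positions are at *distance $j$* if $j$ is the highest coordinate in which they differ. If $b_1\cdots b_{24d}$ is the binary representation of $x$, let
$$u_x=11\,0b_1\,0b_2\cdots0b_{24d}\,0,$$
a word of length $m=48d+3$. Read cyclically, $u_x$ contains $11$ exactly once. So all rotations of all the words $u_x$ are distinct.

**Definition:** For an integer $\rho\ge12m$, the DTMC $\mathcal M_{d,\rho}$ has the state $g$ and the states $(x,i)$, where $x$ is a position and $i\in\mathbb Z_m$. One of the latter is initial. The state $(x,i)$ is labeled $\{A\}$ if the $i$th letter of $u_x$ is 1, and $\emptyset$ otherwise. To take a step from $(x,i)$, draw $J\in\{0,\dots,d+1\}$ with
$$\Pr[J\ge j]=\rho^{-j}\qquad(0\le j\le d+1).$$
If $J=d+1$, move to $g$. Otherwise increment $i$, and redraw coordinates $1,\dots,J$ of $x$ independently and uniformly.

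Here $T=\rho^{d+1}$, and coordinate $j$ changes about once in $\rho^j$ steps. The labels spell out the current position. This prevents a counterexample from usefully merging different states.

**Lemma 4.2.** *From any counterexample for $\mathcal M_{d,\rho}$ and $\mathcal P_{\le1/2}(\Diamond P)$ one can obtain, by deleting states and transitions, a DTMC that folds into $\mathcal M_{d,\rho}$, with initial state mapped to initial state, and that reaches $P$ with probability greater than $1/3$.*

*Proof.* Pass to a DTMC as above. Call a state $e$ *ambiguous* if it is related to two different states $s$ and $s'$. Neither is $g$, since $g$ has its own label.

Except with probability at most $m/\rho$, the first $m$ labels of the run from $s$ spell the rotation that belongs to $s$. By coupling, the run from $e$ shows a label deviating from this rotation, among its first $m$ states, with probability at most $m/\rho$. The same holds for $s'$.

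The two rotations are distinct and neither involves $P$. So a run from $e$ that reaches $P$ deviates from at least one of them. Hence $e$ reaches $P$ with probability at most $2m/\rho\le1/6$.

In particular, the initial state is not ambiguous. By the strong Markov property, deleting all ambiguous states lowers the probability of reaching $P$ by at most $1/6$. What remains of the simulation is a folding. ∎

### 4.3 Doubly Exponential Size

To survive a long run, a counterexample of small depth must keep returning to states that lie higher in its decomposition. We will show that each time scale needs return states of its own. The alternative is to wait until coordinate $j$ happens to regain an old value, and then to reuse a return state of a faster scale. Such reuses must be nested, and the next lemma shows that a random word allows few nested coincidences.

**Definition:** An *arc system* on $\{0,\dots,\ell\}$ is a set of pairs $(a,b)$ with $a<b$, such that no two pairs have the same left end, and any two pairs $(a,b)$ and $(a',b')$ with $a<a'<b$ satisfy $b'\le b$. It *fits* a word $y_0\cdots y_\ell$ if $y_a=y_b$ for each of its pairs.

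**Lemma 4.3.** *Fix $y_0$, and let $y_1,\dots,y_\ell$ be independent and uniform over $B=2^{24}$ values. Let $Z$ be the largest size of an arc system that fits $y_0\cdots y_\ell$. Then $\mathbb E[Z]\le\ell/8$.*

*Proof.* An arc system is determined by its set of left ends and by the number of arcs ending at each point. Indeed, the arcs ending at $b$ must be the most recently opened among those that start before $b$ and have not yet ended. There are therefore at most $2^\ell\binom{2\ell}{\ell}\le8^\ell$ arc systems.

The arcs form a forest, since the least point of a cycle would be the left end of two arcs. So a system with $s$ arcs fits with probability $B^{-s}$. Bounding $B^Z$ by the sum of $B^{s}$ over all systems that fit, we obtain $\mathbb E[B^Z]\le8^\ell$. Since $B=8^8$, Jensen's inequality gives the result. ∎

**Theorem 4.4.** *Let $d\ge6k+6$ and $\rho\ge12(48d+3)$. Every counterexample for $\mathcal M_{d,\rho}$ and $\mathcal P_{\le1/2}(\Diamond P)$ of treewidth at most $k$ has $2^{\Omega(\rho)}$ states, where the implied constant is absolute.*

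*Proof.* Let $\mathcal E$ be the DTMC given by Lemma 4.2. Each of its states that does not satisfy $P$ has a position, namely that of its image. By (1),
$$T/3<\mathbb E[\tau]\le T.\tag{2}$$
By Theorem 2.1, it suffices to prove $H>(\rho-1)/24$. Suppose instead that $H\le(\rho-1)/24$.

For $1\le j\le d$, call a state $e$ with a position *$j$-rich* if $\mathrm{bag}(e)$ contains a state whose position is at distance $j$ from that of $e$.

**Claim:** For each $j$, the expected number of times $t<\tau$ at which $e_t$ is not $j$-rich is at most $T/6$.

*Proof of the claim.* Let $J_t$ be the value drawn for the step from time $t$ to time $t+1$, and let $p_j=\Pr[J=j]=\rho^{-j}(1-1/\rho)$. Call $t$ *poor* if $t<\tau$, $J_t=j$, and $e_t$ is not $j$-rich. The variable $J_t$ is independent of the coupled run up to time $t$. So the expected number of poor times is exactly $p_j$ times the expectation in the claim. We show that it is at most $p_jT/6$.

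Consider all times before $\mathcal M_{d,\rho}$ reaches $g$, whether or not $\mathcal E$ is still running. Cut them into *epochs*, ending an epoch at each $t$ with $J_t>j$. The coordinates above $j$ are constant within an epoch. The expected number of epochs is
$$T\rho^{-j-1}=p_jT/(\rho-1).$$
Cut each epoch into *segments* $0,\dots,\ell$, ending a segment at each $t$ with $J_t=j$. Let $y_a$ be the value of coordinate $j$ in segment $a$. Given the whole sequence $(J_t)$ and $y_0$, the values $y_1,\dots,y_\ell$ are independent and uniform. The sum of $\ell$ over all epochs has expectation $p_jT$.

For $t<\tau$, let $\theta(t)$ be the least $t'$ with $t<t'<\tau$ and $e_{t'}\in\mathrm{bag}(e_t)$, or $\infty$ if there is none. By Lemma 2.2,
$$t<t'<\min(\theta(t),\tau)\ \Longrightarrow\ \mathrm{top}(e_{t'})\text{ is strictly below }\mathrm{top}(e_t).\tag{3}$$
Call a poor time $t$ *closed* if $\theta(t)$ lies in the same epoch as $t$, and *open* otherwise.

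If $t<t'$ are open times of one epoch, then (3) applies to them. So an epoch has at most $H$ open times.

Next, let $t$ be closed. It is the last time of some segment $a$, and $\theta(t)$ lies in a segment $b>a$. The positions of $e_t$ and $e_{\theta(t)}$ agree above coordinate $j$. They are not at distance $j$, because $e_{\theta(t)}\in\mathrm{bag}(e_t)$ and $e_t$ is not $j$-rich. Hence $y_a=y_b$.

We check that the pairs $(a,b)$ arising in one epoch form an arc system. Their left ends are distinct. Suppose that closed times $t$ and $t'$ give pairs $(a,b)$ and $(a',b')$ with $a<a'<b$. Then $t<t'<\theta(t)$. If $\theta(t')>\theta(t)$, two applications of (3) put $\mathrm{top}(e_{\theta(t)})$ strictly below $\mathrm{top}(e_t)$. This contradicts $e_{\theta(t)}\in\mathrm{bag}(e_t)$. So $\theta(t')\le\theta(t)$, and $b'\le b$.

The number of closed times in an epoch is thus at most the quantity $Z$ of Lemma 4.3 for its word $y_0\cdots y_\ell$. This bound does not depend on $\mathcal E$. Summing over the epochs, the expected number of poor times is at most
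$$\frac{p_jT}{8}+H\cdot\frac{p_jT}{\rho-1}\le p_jT\Big(\frac18+\frac1{24}\Big)=\frac{p_jT}{6}.$$
*(End of proof of the claim.)*

By the claim and (2), for each $j$ the expected number of times $t<\tau$ at which $e_t$ is $j$-rich exceeds $\mathbb E[\tau]/2$. A bag has at most $3k+3$ members, so a state is $j$-rich for at most $3k+3$ values of $j$. Summing over $j$ gives
$$\frac d2\,\mathbb E[\tau]<(3k+3)\,\mathbb E[\tau],$$
which contradicts $d\ge6k+6$. ∎

**Theorem 4.5.** *For all sufficiently large $n$, there is a DTMC with at most $n$ states, two propositions and size $n^{O(1)}$ that reaches $P$ with probability 1, and for which every counterexample to $\mathcal P_{\le1/2}(\Diamond P)$ of treewidth at most $(\log_2n)/150$ has $2^{\Omega(2^n)}$ states.*

*Proof.* Take the largest $d$ with $(48d+3)B^d+1\le n$, and take $\rho=2^n$. Then $d=(1-o(1))(\log_2n)/24$. So for large $n$ we have $d\ge6k+6$ whenever $k\le(\log_2n)/150$. Each probability of $\mathcal M_{d,\rho}$ has $O(nd)$ bits. Apply Theorem 4.4. ∎

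**Remark:** For a fixed $k$, Theorem 4.4 allows $d$ to be fixed as well. The doubly exponential growth then occurs on a single graph, with only the probabilities varying.

## 5. Related Work

**Shapes of counterexamples:** The closest work is that of Chadha and Viswanathan [2008], who supply the notion of counterexample, the failure of tree-like counterexamples for safe PCTL, and the existence of trees for weak safety. Counterexamples given as sets of paths were already known to need doubly exponentially many paths; see Han et al. [2009] and the survey by Ábrahám et al. [2014]. Theorem 4.5 shows that the blow-up persists when cycles, shared states and arbitrary simulations are allowed, up to logarithmic treewidth. To our knowledge, no trade-off between the size and the treewidth of probabilistic counterexamples was known.

**Compact representations:** Regular expressions [Han et al. 2009] and abstractions of strongly connected components [Andrés et al. 2008] describe large sets of paths concisely. Those descriptions are not required to be simulated by the model, so our lower bounds do not apply to them. Witnessing subsystems [Funke et al. 2020] may delete states but do not copy them. Jantsch et al. [2021] study how hard it is to find small subsystems when the *model* has low width. Here the model is arbitrary and the width of the *counterexample* is restricted.

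**Simplifying a graph by copying states:** For exact equivalence, this idea appears in work on the genus of regular languages [Bonfante and Deloup 2021]. It also appears in the unravelings into trees with back edges used for the variable hierarchy of the $\mu$-calculus [Berwanger et al. 2007]. Proposition 4.1(2) is an elementary obstruction of this exact kind. Theorem 3.5 depends on being allowed to lose a small probability.

**Techniques:** The four-coloring in Lemma 3.1 is a weighted form of the majority coloring argument of Kreutzer et al. [2017]. Removing a constant fraction of weakly connected states in each of logarithmically many rounds is an idea from sparsified Cholesky factorization [Kyng et al. 2016]. Loop erasure is due to Lawler [1980], and keeping only those return points that form a monotone sequence recalls the cycle detection algorithm of Nivasch [2004]. The tail bound of Lemma 3.4 and the time-scale argument of Theorem 4.4 are, as far as we know, new.

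## 6. Conclusions and Future Work

For weak safety properties of MDPs, the treewidth needed to guarantee counterexamples of singly exponential size is $\Theta(\log n)$. The upper bound is assembled from trees with back edges, while the lower bound holds for all graphs of small treewidth. For strict probability bounds, treewidth $n-2$ may be needed however many states are used.

Several questions remain. Our two constants in front of $\log n$ are far apart, and we do not know the right one. The chains of Section 4 use exponentially small probabilities, and it would be interesting to obtain Theorem 4.5 for chains built from fair coin flips. Finally, the states of $\mathcal C_D$ are words of polynomial length whose successors are easy to compute. This suggests exploring these counterexamples on the fly, and whether that helps in abstraction-refinement needs to be tested by experiment.

## References

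Ábrahám, E., Becker, B., Dehnert, C., Jansen, N., Katoen, J.-P., and Wimmer, R. 2014. Counterexample generation for discrete-time Markov models: An introductory survey. In *Formal Methods for Executable Software Models (SFM)*.

Andrés, M. E., D'Argenio, P., and van Rossum, P. 2008. Significant diagnostic counterexamples in probabilistic model checking. In *Haifa Verification Conference*. arXiv:0806.1139.

Berwanger, D., Grädel, E., and Lenzi, G. 2007. The variable hierarchy of the $\mu$-calculus is strict. *Theory of Computing Systems 40*.

Bianco, A. and de Alfaro, L. 1995. Model checking of probabilistic and nondeterministic systems. In *FSTTCS*. 499–513.

Bodlaender, H. L. 1989. NC-algorithms for graphs with small treewidth. In *WG 1988*, LNCS 344. 1–10.

Bonfante, G. and Deloup, F. 2021. The genus of regular languages and directed graph emulators. arXiv:2109.05735.

Chadha, R. and Viswanathan, M. 2008. A counterexample guided abstraction-refinement framework for Markov decision processes. arXiv:0807.1173.

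Clarke, E., Jha, S., Lu, Y., and Veith, H. 2002. Tree-like counterexamples in model checking. In *LICS*. 19–29.

Funke, F., Jantsch, S., and Baier, C. 2020. Farkas certificates and minimal witnesses for probabilistic reachability constraints. In *TACAS*. arXiv:1910.10636.

Han, T., Katoen, J.-P., and Damman, B. 2009. Counterexample generation in probabilistic model checking. *IEEE Transactions on Software Engineering 35*, 2.

Jantsch, S., Piribauer, J., and Baier, C. 2021. Witnessing subsystems for probabilistic systems with low tree width. arXiv:2108.08070.

Kreutzer, S., Oum, S., Seymour, P., van der Zypen, D., and Wood, D. R. 2017. Majority colourings of digraphs. *Electronic Journal of Combinatorics 24*, 2.

Kyng, R., Lee, Y. T., Peng, R., Sachdeva, S., and Spielman, D. A. 2016. Sparsified Cholesky and multigrid solvers for connection Laplacians. In *STOC*.

Lawler, G. F. 1980. A self-avoiding random walk. *Duke Mathematical Journal 47*, 3.

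Nivasch, G. 2004. Cycle detection using a stack. *Information Processing Letters 90*, 3.
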